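# ONE TEST INPUT PER MASK: A SIMPLER PROOF OF THE DISTANCE–BUDGET TRADEOFF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

What makes two policies $2q$ edits apart among the smallest subnetworks of a parent, yet one edit apart among all of its subnetworks? Anonymous (2026) established this separation, with the exact distance at every size budget, by classifying the feasible masks of a four-neuron ReLU network. We prove the same theorem without the classification. We remove the biases and give each neuron its own inputs. Every mask then has a single test input on which each neuron outputs the AND of its mask bits, and the theorem follows from one equation in three bits and a count. The argument covers a wider range of tolerances and gives a larger perturbation radius. We also reduce the hardness proof of the same paper to three families of equations. This raises the NP-hard additive error from $1/8$ to any constant below $1/2$, which is optimal.

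## 1 INTRODUCTION

One parent network may contain subnetworks that agree on benign inputs and make opposite security decisions. Anonymous (2026) introduced the *structural security distance* (SSD) to count the mask edits that separate such subnetworks. The leading result of that paper, its Theorem 3, shows that the count depends sharply on mask size. For a suitable parent, if each mask may keep $b$ parameters beyond the minimum, the distance is $2(q-b)$ for $b<q$ and $1$ for $b\ge q$. The smallest safe mask nevertheless lies at distance $q$ from the unsafe masks.

The work in that theorem is to show that partly pruned neurons cannot cooperate to imitate an intact one. The original proof uses maskable biases and the ReLU cutoff for this purpose. It first determines which neurons are enabled. It then tests their input edges one at a time in each of three cases, and in the last case it excludes cancellation between two neurons.

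We choose a parent for which the second stage is unnecessary. Our contributions are:

1. We prove the full tradeoff (Theorem 1) by evaluating each mask at one input. Every subnetwork is linear on the domain, and no auxiliary lemma or outside result is used. Perturbation stability follows as well (Corollary 2).
2. We give a shorter proof of the hardness of estimating SSD, with the optimal additive error (Theorem 3). This proof is independent of the first.

## 2 Related Work

**Size budgets and subnetworks.** The closest work is Anonymous (2026), which contains the only earlier proofs of these theorems that we know. We take from it the definitions, the four blocks $U,A,B,C$, the output weights $-\gamma,\gamma,2\gamma$, the use of integrality, and the final count with dormant edges. Our changes are the input structure and the test input adapted to the mask. In circuit discovery, Hadad et al. (2026) use a Boolean example with cancelling components to separate circuits of minimum size from circuits that are minimal under inclusion. The two unsafe realizations below differ in the same way.

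**Nearest solutions and hardness.** Behrisch et al. (2018) study Hamming-distance problems for Boolean constraints, including that of finding the solution nearest to a given assignment. SSD has this form when the safe mask is unique. The reduction of Anonymous (2026) combines a unique safe mask with a fallback unsafe mask that is always feasible, and we keep that plan. We widen the gap by replicating a variable, a standard device in the approximability of constraint problems (see, e.g., Khanna et al., 2001).

## 3 Problem Setup

We follow the definitions of Anonymous (2026). A parent has parameters $\theta\in\mathbb R^P$ and domain $\mathcal X$. A mask $m\in\{0,1\}^P$ selects the subnetwork $F_{\theta,m}$ with parameters $m\odot\theta$. We identify $m$ with its support, so that $|m|$ is its size and $d_{\mathrm H}(m,m')=|m\triangle m'|$. The masks feasible for a target $f$ form the set

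$$\mathcal T_\varepsilon(f;\theta)=\Big\{m:\ \sup_{x\in\mathcal X}\|F_{\theta,m}(x)-f(x)\|_\infty\le\varepsilon\Big\}.$$

We call this supremum the *error* of $m$.

**Definition 1 (Opposite policies).** Fix a benign domain $\mathcal B\subseteq\mathcal X$, a nonempty security domain $\mathcal R\subseteq\mathcal X$, and a score $s(x,y)$ that is Lipschitz in $y$. Targets $f_s,f_u$ are *benign-equivalent* if they coincide on $\mathcal B$. They make *opposite decisions with margin* $\gamma$ if $s(x,f_s(x))\le-\gamma$ and $s(x,f_u(x))\ge\gamma$ throughout $\mathcal R$.

Masks in $\mathcal T_\varepsilon(f_s;\theta)$ are called *safe*, and masks in $\mathcal T_\varepsilon(f_u;\theta)$ are called *unsafe*. Their minimum sizes are $C_s$ and $C_u$.

**Definition 2 (Distances).** For an integer $b\ge0$, let $D^{\mathrm{sec},[b]}$ be the least Hamming distance between a safe mask of size at most $C_s+b$ and an unsafe mask of size at most $C_u+b$. Dropping the size limits gives $D^{\mathrm{sec}}$. The distance from a given safe mask $m$ to the set of unsafe masks is $D^{\mathrm{fixed}}(m)$. A bar denotes division by $C_s+C_u$.

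## 4 Size Budgets and Distance from a Fixed Mask

The following is Theorem 3 of Anonymous (2026), where it is stated for $q\ge3$ and $0<\varepsilon<\gamma/4$, with margin $\gamma/2$.

**Theorem 1 (Distance at every budget).** *Let $0<\gamma\le1/2$ and $0\le\varepsilon<\gamma$, and let $q\ge2$ be an integer. There are a two-output ReLU parent, with a single hidden layer of four neurons and exactly $4q$ independently maskable scalar parameters, and benign-equivalent targets $f_s,f_u$ with the following properties.*

1. *The weights lie in $[-1,1]$. Inputs have $\ell_1$ norm at most $4$, and target values have $\ell_\infty$ norm at most $1$.*
2. *The targets are nonconstant on $\mathcal B$ and make opposite sign decisions on $\mathcal R$ with margin $\gamma$.*
3. *We have $C_s=C_u=2q$. If $0\le b<q$, every safe or unsafe mask of size at most $2q+b$ contains a minimum-size mask of its own type. For unsafe masks this is false at $b=q$. Moreover,*
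$$D^{\mathrm{sec},[b]}=\begin{cases}2(q-b),&0\le b<q,\\ 1,&b\ge q.\end{cases}\tag{1}$$
4. *There is exactly one minimum-size safe mask $m_s^\star$, and $D^{\mathrm{fixed}}(m_s^\star)=q$.*

*In particular, for $0\le\alpha<1/2$,*

$$\overline D^{\mathrm{sec}}=\frac1{4q},\qquad \overline D^{\mathrm{sec},[0]}=\frac12,\qquad \overline D^{\mathrm{fixed}}(m_s^\star)=\frac14,\qquad \overline D^{\mathrm{sec},[\lfloor2\alpha q\rfloor]}\ge\frac12-\alpha.\tag{2}$$

In our parent, each neuron sums its own nonnegative inputs. To test a mask, we send one unit of input to each neuron, along a deleted edge whenever there is one. All damaged neurons then fall silent at once, while the targets are unaffected by the choice of edges. The intact neurons must therefore produce the target value by themselves. Appendix A.1 gives the complete proof.

**Corollary 2 (Stability).** *In the same construction, let $0<\varepsilon<\gamma/2$ and $\|\widetilde\theta-\theta\|_\infty\le\varepsilon/9$. Then*

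$$\mathcal T_\varepsilon(f_j;\widetilde\theta)=\mathcal T_0(f_j;\theta),\qquad j\in\{s,u\}.$$

*All distances in Theorem 1 are therefore unchanged, and safe and unsafe masks make opposite decisions with margin at least $\gamma-\varepsilon>\gamma/2$.*

This recovers Corollary 4 of Anonymous (2026), which has radius $\varepsilon/42$ and margin greater than $\gamma/4$. The proof is in Appendix A.2.

## 5 Hardness of Approximation

**Theorem 3 (Optimal additive hardness).** *Fix $0\le\eta<1/2$. At tolerance $1/8$, estimating $\overline D^{\mathrm{sec}}$ within additive error $\eta$ is NP-hard, even on instances with all of the following properties.*

1. *The parent is linear, with one output and unit weights. The domain is an explicit list of $0/1$ vectors, each with at most four ones.*
2. *The targets are $0/1$-valued and benign-equivalent, and they make opposite decisions with margin $1/2$.*
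3. *There is a unique safe mask $m_s^\star$, unsafe masks exist, and $C_s,C_u$ are given.*
4. *Weight perturbations of $\ell_\infty$ norm at most $1/32$ change neither feasible set.*

*The same holds for $\overline D^{\mathrm{sec},[0]}$ and $\overline D^{\mathrm{fixed}}(m_s^\star)$.*

Theorem 8 of Anonymous (2026), with error $1/8$ and radius $1/64$, is a consequence. The range of $\eta$ is best possible unless $\mathrm P=\mathrm{NP}$. Indeed, two minimum-size masks are at most $C_s+C_u$ apart, so all three quantities lie in $[0,1]$ and the constant estimate $1/2$ has error at most $1/2$. The reduction is in Appendix B.

## 6 Discussion

Separate inputs are what allow the biases to be removed. If the three security neurons were linear and read the same vector, an unsafe mask could use $B$ on some coordinates and $A,C$ on the others. The original construction excludes such mixtures through its biases and its second round of tests. Here a mixture fails immediately, because one input can be routed through missing edges of all three neurons. We also ask less of the analysis: the distances depend only on which blocks a feasible mask must contain, so we never describe its other edges.

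**Limitations.** Our parent has $4q-4$ inputs, compared with $2q-3$ and a constant in the original, and its domain is a polytope satisfying two linear equations. The original theorem restricts neither feature. Both constructions are designed examples and make no prediction about trained networks. We do not treat the separate results of Anonymous (2026) on directional ablation, edit paths, or random parents.

## 7 Conclusion

The distance–budget tradeoff needs no nonlinearity. Once each neuron has its own inputs, one evaluation reduces the constraints on $4q$ mask bits to constraints on four whole neurons, and the distances can be counted directly.

## Reproducibility Statement

There are no experiments. The appendices contain all proofs, and the only outside result they use is the NP-completeness statement at the start of Appendix B.

## AI Use Statement

An AI system produced the text and proofs. They have not been checked by a proof assistant.

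## References

Anonymous. Structurally close, security-wise far: Contradictory policies in neural networks. Submission to ICLR 2027, 2026.

Mike Behrisch, Miki Hermann, Stefan Mengel, and Gernot Salzer. Minimal distance of propositional models. *Theory of Computing Systems*, 63(6):1131–1184, 2018. arXiv:1502.06761.

Itamar Hadad, Guy Katz, and Shahaf Bassan. Formal mechanistic interpretability: Automated circuit discovery with provable guarantees. In *International Conference on Learning Representations*, 2026. arXiv:2602.16823.

Sanjeev Khanna, Madhu Sudan, Luca Trevisan, and David P. Williamson. The approximability of constraint satisfaction problems. *SIAM Journal on Computing*, 30(6):1863–1920, 2001.

Thomas J. Schaefer. The complexity of satisfiability problems. In *Proceedings of the Tenth Annual ACM Symposium on Theory of Computing*, pp. 216–226, 1978.

## A Proofs for the Main Results

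### A.1 Proof of Theorem 1

*Proof.* **Construction.** Each hidden neuron $J\in\{U,A,B,C\}$ reads its own vector $x_J\in\mathbb R^{q-1}$ through $q-1$ edges of weight one. It has one output edge and no bias. We also write $J$ for the set of these $q$ edges. Neuron $U$ feeds the first output with weight $1$, and $A,B,C$ feed the second with weights $-\gamma,\gamma,2\gamma$. Thus

$$F_{\theta,m}(x)=\big(h_U,\ \gamma(-h_A+h_B+2h_C)\big),\qquad h_J=m_{J,\mathrm{out}}\,\mathrm{ReLU}\Big(\sum_{i=1}^{q-1}m_{J,i}\,x_{J,i}\Big).$$

Let $\mathcal X$ consist of the nonnegative inputs with

$$g:=\|x_U\|_1\le1,\qquad t:=\|x_A\|_1=\|x_B\|_1=\|x_C\|_1\le1,$$

and put

$$f_s=(g,-\gamma t),\qquad f_u=(g,\gamma t),\qquad \mathcal B=\{t=0\},\qquad \mathcal R=\{t=1\}.$$

With the second output as the score, the targets are benign-equivalent and items 1 and 2 hold.

On $\mathcal X$ we have $h_J=\|x_J\|_1$ if $J\subseteq m$, and $h_J=0$ if the output edge of $J$ is absent. Hence $U\cup A$ is safe, while $U\cup B$ and $U\cup A\cup C$ are unsafe. Adding input edges to any of these three masks does not change its function.

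**The test input.** Given a mask $m$, let each $x_J$ be the standard basis vector of an input edge of $J$ missing from $m$, or $e_1$ if none is missing. This input lies in $\mathcal X$ and has $g=t=1$. At it,

$$h_J=\begin{cases}1,&J\subseteq m,\\0,&\text{otherwise}.\end{cases}$$

The output and both target values lie in $\mathbb Z\times\gamma\mathbb Z$. Since $\varepsilon<\gamma<1$, a feasible mask matches its target exactly here. So $h_U=1$ and

$$-h_A+h_B+2h_C=\begin{cases}-1,&m\text{ safe},\\+1,&m\text{ unsafe}.\end{cases}$$

In particular, no mask is both safe and unsafe. The value $-1$ requires $h_A=1$, and the value $+1$ requires $h_B=1$ or $h_A=h_C=1$. Therefore

$$\begin{aligned}m\text{ safe}&\ \Longrightarrow\ m\supseteq U\cup A,\\ m\text{ unsafe}&\ \Longrightarrow\ m\supseteq U\cup B\ \text{ or }\ m\supseteq U\cup A\cup C.\end{aligned}\tag{3}$$

**Counting.** By Eq. (3), the unique minimum-size safe and unsafe masks are $m_s^\star=U\cup A$ and $U\cup B$, so $C_s=C_u=2q$. Every safe mask contains the former, and every unsafe mask of size below $3q$ contains the latter. The unsafe mask $U\cup A\cup C$, of size $3q$, does not. This proves the containment claims in item 3.

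Let $b<q$, and let $m_s\supseteq U\cup A$ and $m_u\supseteq U\cup B$ have size at most $2q+b$. Then $m_s$ has at most $b$ edges of $B$, and $m_u$ has at most $b$ edges of $A$, so

$$d_{\mathrm H}(m_s,m_u)\ge|B\setminus m_s|+|A\setminus m_u|\ge2(q-b).$$

Adding $b$ input edges of $B$ to $U\cup A$, and $b$ input edges of $A$ to $U\cup B$, attains this value.

For $b\ge q$, the unsafe mask $U\cup A\cup C$ is within the budget, and deleting the output edge of $C$ makes it safe. This proves Eq. (1).

Every unsafe mask contains $B$ or $C$, each of which has $q$ edges outside $m_s^\star$. Since $m_s^\star\cup C$ is unsafe, $D^{\mathrm{fixed}}(m_s^\star)=q$. Dividing by $4q$ and using $\lfloor2\alpha q\rfloor\le2\alpha q<q$ gives Eq. (2). □

### A.2 Proof of Corollary 2

*Proof.* Let $\Delta=\operatorname{conv}\{e_1,\dots,e_{q-1}\}$. The domain

$$\mathcal X=\operatorname{conv}(\{0\}\cup\Delta)\times\operatorname{conv}(\{0\}\cup\Delta^3)$$

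is the convex hull of its $0/1$ points. The map $F_{\theta,m}-f_j$ is linear on $\mathcal X$ and sends these points into $\mathbb Z\times\gamma\mathbb Z$. Every mask therefore has error $0$ or error at least $\gamma$.

Put $\rho=\varepsilon/9$. Each unperturbed hidden activation lies in $[0,1]$, and the perturbation moves it by at most $\rho\|x_J\|_1\le\rho$. Its weighted contribution moves by at most $(1+\rho)\rho+\rho\le3\rho$. An output has at most three contributions, so it moves by at most $9\rho=\varepsilon$.

Exact masks thus remain feasible, and all other masks have error at least $\gamma-\varepsilon>\varepsilon$. On $\mathcal R$, the score of a feasible mask is within $\varepsilon$ of its target score $\pm\gamma$, which gives the margin. □

## B Optimal Approximation Hardness

We reduce from positive one-in-three satisfiability, which is NP-complete (Schaefer, 1978). An instance is a nonempty family $\mathcal K$ of subsets of $[n]$, each with at most three elements. The question is whether some subset of $[n]$ meets every $K\in\mathcal K$ in exactly one element.

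*Proof of Theorem 3.* Fix an integer $L\ge1$ with $L/(2L+1)>\eta$, and put $N=Ln$. The parent is $F_m(x)=\langle m,x\rangle$, with mask bits $p_i,p_i'$ for $i\in[n]$ and two further blocks $Y=\{y_1,\dots,y_N\}$ and $Z=\{z_1,\dots,z_N\}$. A $0/1$ input outputs a sum of mask bits, and we specify each input by that sum:

| Output | Range | $f_s$ | $f_u$ |
|---|---|---|---|
| $y_j+z_k$ | $j,k\in[N]$ | $1$ | $1$ |
| $p_i+p_i'$ | $i\in[n]$ | $0$ | $1$ |
| $z_1+\sum_{i\in K}p_i$ | $K\in\mathcal K$ | $0$ | $1$ |

Let $\mathcal B$ be the inputs in the first row and $\mathcal R$ the rest. The score is the output minus $1/2$. The instance is computable in polynomial time and satisfies items 1 and 2.

**Tolerance and perturbations.** Unperturbed errors are integers, and a perturbation of norm at most $1/32$ moves each output by at most $1/8$. Throughout this ball, a mask is therefore feasible at tolerance $1/8$ exactly when it satisfies the equations in its target's column. This proves item 4.

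**Feasible masks.** The first row says that a mask contains one of $Y,Z$ and is disjoint from the other. The remaining safe equations make $Y$ the only safe mask, so $C_s=N$.

An unsafe mask has exactly one bit from each pair $p_i,p_i'$, so its size is $N+n$. There are two kinds.

- If it contains $Z$, its distance from $Y$ is $2N+n$. Such a mask always exists, namely $Z\cup\{p_1',\dots,p_n'\}$.
- If it contains $Y$, its distance from $Y$ is $n$. Here $z_1=0$, so the third row says that $\{i:p_i=1\}$ solves $\mathcal K$. Such a mask exists exactly when $\mathcal K$ has a solution.

Thus $C_u=N+n$, and item 3 holds. The safe mask is unique and all unsafe masks have minimum size, so the three distances coincide. Dividing by $C_s+C_u=(2L+1)n$ gives

$$\overline D^{\mathrm{sec}}=\overline D^{\mathrm{sec},[0]}=\overline D^{\mathrm{fixed}}(Y)=\begin{cases}1/(2L+1),&\mathcal K\text{ has a solution},\\1,&\text{otherwise}.\end{cases}$$

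These values differ by more than $2\eta$. Comparing an estimate of additive error $\eta$ with their midpoint therefore decides the instance. □
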